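# Private subgraph counts below the matrix multiplication bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private algorithms for subgraph counting usually compute the count and then add noise scaled to an instance-dependent quantity, such as the smooth sensitivity. The running time of non-private counting has therefore been regarded as the target to match. We show that the noise can be used to save time. For every pattern on $k$ nodes and every input graph on $n$ nodes, we give an $\epsilon$-edge-private algorithm that runs in time $n^{k/e+O(1)}$. Its error exceeds that of the smooth sensitivity mechanism by a factor of at most $O_k(\log\log n)$. In comparison, detecting one $k$-clique by matrix multiplication takes time $n^{\omega k/3}\ge n^{2k/3}$. If a small constant relative error is also allowed, our exponents for $k=3,4,5,6$ at constant $\epsilon$ are $2$, $2.5$, $2.875$ and $3.2$. The algorithm can also use any non-private algorithm for colorful detection as a black box. This makes private counting of paths, trees and all patterns of bounded treewidth fixed-parameter tractable on arbitrary graphs. For cliques, we show that the same accuracy is W[1]-hard to achieve.

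## 1 Introduction

Counting the embeddings of a small pattern $H$ in a graph $G$ is a basic problem in differentially private (DP) network analysis. One edge can change the count a great deal, so accurate mechanisms adapt their noise to the input. The standard benchmark is the smooth sensitivity of Nissim, Raskhodnikova and Smith [21]. For a constant privacy budget, it characterizes the best error achievable throughout a small neighborhood of the input, up to constant factors [9].

The obstacle has been running time. Nguyen, Halappanavar, Srinivasan and Vullikanti [20] showed that both the count and its smooth sensitivity may be replaced by close approximations. They obtained a fast sensitivity estimate for triangles in graphs with a transitivity property. They also gave an $O(n^{2\ell})$ time mechanism for patterns with $\ell$ edges, and a faster method for paths in graphs of bounded degeneracy and treewidth. The question behind their work is whether instance-dependent accuracy is possible for general patterns at about the cost of non-private counting.

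We show that it costs little more than detecting one colorful copy of the pattern, and that it can be done far below the matrix multiplication bound for detection. The reason is as follows. A backtracking search is slow only if it meets many partial embeddings that have many candidate continuations. These yield many copies of $H$ that lack only the edges inside a small set of nodes. Adding a few edges would complete many such copies, so the smooth sensitivity is large. Thus the graphs that are expensive to search are graphs on which a large error is permitted.

Let $f(G)$ be the number of embeddings and $S^*(G)$ the smooth sensitivity. Let $DS(G)\le S^*(G)$ be the largest number of embeddings that use one edge. Define

$$\kappa(k)=2+\max_{2\le r\le k}\ \frac{r(r-2)}{r-1}\sum_{i=r}^{k-1}\frac1i\ \le\ 2+\frac{k-1}{e}.$$

Our contributions are the following.

- For every $k$-node pattern we give an $\epsilon$-DP algorithm with error
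$$\alpha\,(f(G)+S^*(G))+O\big((DS(G)+1)\log(k\log n)/\epsilon\big)$$
and running time $\tilde O(n^{\kappa(k)})\,\mathrm{poly}(1/\alpha,1/\epsilon)$ (Theorem 1). There is no assumption on $G$. We have $\kappa(3)=2$, and $\kappa(k)<2k/3$ for all $k\ge4$. The algorithm computes neither $f(G)$ nor $S^*(G)$.

- Taking $\alpha=n^{-2}$ removes the relative error. We obtain error $O_k(S^*(G)\log\log n/\epsilon)$ in time $h(k)\,n^{k/e+O(1)}$, for every $\epsilon\le1$ (Corollary 1).

- The factor $n^{\kappa(k)}$ can be replaced by $n^2$ plus the time of any algorithm that detects a colorful copy of $H$. This gives time $h(k)\,n^{\mathrm{tw}(H)+O(1)}$, where $\mathrm{tw}$ denotes treewidth. For paths, it removes both restrictions that [20] places on the input graph.

- For cliques, we show that this accuracy is W[1]-hard to achieve, even without privacy. We also reduce to it the problem of counting $k$-cliques in a random graph at the threshold density, whose classical exponent is $k/4+O(1)$ (Theorem 2).

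The main arguments are in the text, and the remaining proofs are in the appendices.

## 2 Related Work

| Method | Privacy | Error | Runtime |
|---|---|---|---|
| Higher-order sensitivity [20] | $(\epsilon,\delta)$ | set by higher-order local sensitivities | $O(n^{2\ell})$ |
| Residual sensitivity [9] | $\epsilon$ | $O(S^*)$ | exact count and residual queries |
| Truncation [8] | $\epsilon$ | $O((DS+1)\log\log n)$ | linear programs with up to $n^k$ variables |
| Black-box transformation [3] | $(\epsilon,\delta)$ or $\epsilon$ | $\alpha f$ plus global sensitivity noise | non-private approximate counting |
| **Corollary 1** | $\epsilon$ | $O((DS+1)\log\log n)+S^*/n^2$ | $n^{\min(k/e,\ \mathrm{tw}(H))+O(1)}$ |

*Table 1: Edge-private counting of a pattern with $k$ nodes and $\ell$ edges, for constant $k$, $\epsilon$ and failure probability.*

**Private counting.** Smooth sensitivity and its variants were first applied to particular patterns [21, 16, 27]. General patterns are handled by linear programming [17, 6, 8] and by bounds on higher-order sensitivities [9, 20]. These methods list the embeddings, or start from the exact count or a very close approximation to it. Exact counting is #W[1]-hard already for paths [12]. The transformations of [3, 26] accept approximate counts but use global sensitivity. We know of no earlier mechanism that uses a large smooth sensitivity to avoid the cost of detecting the pattern.

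**Non-private counting.** Nešetřil and Poljak [19] detect and count $k$-cliques in time $n^{\omega k/3+o(1)}$ when $3\mid k$. Here $\omega\ge2$ is the matrix multiplication exponent, and a recent preprint gives $\omega\le 9/4$ [22]. Approximate counting reduces to colorful detection [7]. It is fixed-parameter tractable for bounded treewidth [2], and it becomes faster when cliques are plentiful [5].

Preprints from late 2026 report refutations of the $k$-Clique Hypothesis and the Exponential Time Hypothesis; see [24, Section 1.3]. We assume neither hypothesis. Our numerical comparison is with the bound of [19], not with these newer algorithms. Theorem 1 accepts any algorithm for colorful detection, so it inherits whichever bound is smaller.

**Techniques we use.** Our search is the fail-first rule of Haralick and Elliott [15], and its analysis uses convexity in the manner of the Kővári–Sós–Turán theorem. Small common neighborhoods were used to speed up clique search in [13]. Subsampling at dyadic rates, and refining an estimate by halving and resampling, come from Dell, Lapinskas and Meeks [7]. We adapt both to a test that may give false positives.

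The release step uses three known tools: deletion profiles, as in [6, 11]; the generalized exponential mechanism of Raskhodnikova and Smith [23]; and mixing with a uniform output to obtain pure DP, as in [3]. The new ingredients are a bound on the search in terms of sensitivity (Lemma 2) and a relaxed count that makes this bound usable under privacy (Section 4.1).

## 3 Preliminaries

The pattern $H$ has node set $[k]$, with $k\ge3$, and has $\ell\ge1$ edges. Input graphs have a public node set $V$ of size $n\ge k$. Let $P$ be the set of unordered pairs of nodes, and let $X$ be the set of injective maps $x:[k]\to V$. An embedding is a map $x\in X$ with $x(E(H))\subseteq E(G)$, and $f(G)$ is the number of embeddings. For $S\subseteq P$, let $f(G,S)$ count the embeddings in $G\cup S$ that use every pair in $S$.

**Differential privacy on graphs.** Let $d(G,G')$ be the number of pairs on which two graphs differ, and write $G\sim G'$ if $d(G,G')=1$.

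**Definition 1.** An algorithm $M$ is $\epsilon$-DP if $\Pr[M(G)\in O]\le e^\epsilon\Pr[M(G')\in O]$ for all $G\sim G'$ and all sets $O$ of outputs.

We use the standard guarantees of the Laplace mechanism, the exponential mechanism and composition [10].

**Definition 2.** The local, smooth and downward sensitivities are
$$LS(G)=\max_{G'\sim G}|f(G)-f(G')|,\qquad S^*_\beta(G)=\max_{G'}e^{-\beta d(G,G')}LS(G'),\qquad DS(G)=\max_{z\in E(G)}f(G,\{z\}).$$
If $G$ has no edges, then $DS(G)=0$.

The mechanisms of [21] have error of order $S^*_\beta(G)/\epsilon$, with $\beta\le\epsilon$. We write $S^*=S^*_1$. Since $S^*\le S^*_\beta$ for all $\beta\le1$, our bounds hold for all these choices of $\beta$ at once.

**Lemma 1.** *For every nonempty $S\subseteq P$ we have $f(G,S)\le e^{|S|}S^*(G)$. Moreover, $S^*(G)\ge e^{-\ell}$, $DS(G)\le S^*(G)$, and $f(G)\le n^2DS(G)$.*

*Proof.* Deleting one pair of $S$ from $G\cup S$ destroys every embedding counted by $f(G,S)$. Hence $f(G,S)\le LS(G\cup S)\le e^{|S|}S^*(G)$. Taking $S=x(E(H))$ for any $x\in X$ gives $S^*(G)\ge e^{-\ell}$. Next, $DS\le LS\le S^*$. Finally, every embedding uses one of at most $n^2$ edges. ∎

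**Conventions.** We write $h(k)$ for a computable function of $k$, which may change between statements. The notation $O_k$ hides a factor $h(k)$, and $\tilde O$ hides a factor $h(k)(\log n)^{O(k^2)}$. The degrees in $\mathrm{poly}(\cdot)$ and the constants in $O(\cdot)$ are absolute. Arithmetic on reals and sampling from standard distributions take unit time. Privacy concerns the output only.

## 4 Relaxed embeddings and fast coarse counting

For $U\subseteq[k]$, let $E_U$ be the set of edges of $H$ with at least one endpoint in $U$. A *box* is a product $B=B_1\times\dots\times B_k$ of disjoint subsets of $V$, so $B\subseteq X$. A *constraint system* $I$ specifies, for each edge $ij$ of $H$, the allowed values of $(x_i,x_j)$. We assume that a constraint can be checked in constant time.

**Definition 3.** Let $R_U(I,B)$ be the number of $x\in B$ that satisfy the constraints on all edges in $E_U$. Define
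$$\mathrm{sol}(I,B)=R_{[k]}(I,B),\qquad \Phi(I,B)=\sum_{U\subseteq[k]}n^{|U|-k}R_U(I,B).$$

The potential $\Phi$ counts the solutions. It also counts tuples whose constraints are waived inside a set of variables, at a discount of $1/n$ for each variable in that set.

**Algorithm 1** Fail-first search
**Input:** $I$, $B$
**Output:** whether $\mathrm{sol}(I,B)>0$

1. Start with all variables unassigned and with domains $D_i=B_i$.
2. If all variables are assigned, report a solution and stop.
3. Otherwise choose an unassigned variable $i$ with the smallest domain.
4. For each $v\in D_i$: set $x_i=v$, remove from the other unassigned domains all values that conflict with $v$, and recurse from step 2.

**Lemma 2.** *If $\Phi(I,B)<1$, then Algorithm 1 halts in $O_k(n^{\kappa(k)})$ steps. Moreover, $\kappa(k)\le2+(k-1)/e$.*

*Proof.* Let $N_r$ be the number of search nodes with $r$ unassigned variables. For such a node, let $d_1\le\dots\le d_r$ be its domain sizes, and put $p=\prod_{i=1}^r(d_i/n)$. Sums of these quantities below range over the $N_r$ nodes.

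If $U$ is the set of assigned variables at a node, then $\prod_i d_i$ counts the extensions of its partial assignment that satisfy all constraints in $E_U$. Distinct nodes have distinct partial assignments. Therefore
$$\sum p\ \le\ n^{-r}\sum_{|U|=k-r}R_U(I,B)\ <\ 1.$$
By concavity, $\sum p^\gamma\le N_r^{1-\gamma}$ for $0<\gamma\le1$.

A node has $d_1\le np^{1/r}$ children, so $N_{r-1}\le nN_r^{1-1/r}$ for $r\ge2$. Starting from $N_k=1$, induction gives
$$N_r\le n^{\,r\sum_{i=r}^{k-1}1/i}.\tag{1}$$

There is no solution, because $\mathrm{sol}\le\Phi<1$. Hence the nodes with $r=1$ have no children. For $r\ge2$, creating the children of a node and their domains takes $O_k(d_1d_r)$ steps. Since $d_r\le n$,
$$(d_1d_r/n^2)^{r-1}\le(d_1/n)^{r-1}(d_r/n)\le p.$$
Thus $\sum d_1d_r\le n^2N_r^{(r-2)/(r-1)}$, which is at most $n^{\kappa(k)}$ by (1).

Finally,
$$\frac{r(r-2)}{r-1}\sum_{i=r}^{k-1}\frac1i\le(r-1)\ln\frac{k-1}{r-1}\le\frac{k-1}{e}.\qquad∎$$

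The *colorful detection problem* for $H$ is to decide whether $\mathrm{sol}(I,B)>0$. Let $D_H(n)$ be the running time of any bounded-error algorithm for it, and put
$$T=\min\{n^{\kappa(k)},\ n^2+D_H(n)\}.$$
In time $O_k(T)$ we can run a *test* with the following two properties.

- If $\mathrm{sol}(I,B)>0$, it accepts with probability at least $3/4$.
- If $\Phi(I,B)<1$, it accepts with probability at most $2^{-k-3}$.

One implementation runs Algorithm 1, and accepts if it finds a solution or exceeds the time bound of Lemma 2. The other writes out the constraints and takes a majority over repeated runs of the detection algorithm.

The test may accept an instance that has no solution. Applying it to random sub-boxes still gives a useful estimate.

**Lemma 3.** *Let $L_0=(2+2\log_2n)^k$ and $\delta\in(0,1/2)$. In time $\tilde O(T\log(1/\delta))$ one can compute a number $c$ that, with probability at least $1-\delta$, satisfies*
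$$\mathrm{sol}(I,B)/L_0\le c\le2^{k+3}\,\Phi(I,B).$$

The proof is in Appendix A.

### 4.1 Application: estimating a relaxed subgraph count

The two sides of Lemma 3 can be far apart, and the position of $c$ between them could reveal an edge. We therefore define a fixed function of $G$ that includes the discounted tuples. This function is close to $f(G)$, and it can be estimated to small relative error on every graph. Its definition also allows fractional deletion of edges, which we use to limit the influence of any one edge.

Fix $\rho\in(0,1/2]$, and set
$$\lambda=\rho\,2^{-k}e^{-\ell},\qquad w_{[k]}=1,\qquad w_U=\lambda n^{|U|-k}\ \ (U\ne[k]),\qquad \theta=\Big\lceil\ln\frac{2^k}{\rho w_\emptyset}\Big\rceil.$$
Define
$$q(u)=\begin{cases}1-u&\text{if }u\le1-1/\theta,\\ \theta^{-1}e^{-\theta(u-1)-1}&\text{if }u\ge1-1/\theta.\end{cases}$$
The function $q$ is positive, decreasing, convex and continuously differentiable. It satisfies
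$$q(u)\ge1-u,\qquad |q'|\le\theta q,\qquad q''\le\theta^2q,\qquad 2^kq(2)\le\rho w_\emptyset,\tag{2}$$
where the third inequality holds away from the breakpoint. In particular, $q(u+v)\ge e^{-\theta v}q(u)$ for $v\ge0$.

**Definition 4.** For $y\in\mathbb R_{\ge0}^P$ and $S\subseteq P$, write $y(S)=\sum_{z\in S}y_z$. Define
$$\psi_y(x)=\sum_{U:\ x(E_U)\subseteq E(G)}w_U\,q\big(y(x(E_U))\big),\qquad \Psi_G(y)=\sum_{x\in X}\psi_y(x),$$
$$\Gamma_G(s)=\min\{\Psi_G(y):\ y\ge0,\ \|y\|_1\le s\}.$$

We read $\Gamma_G(s)$ as the relaxed count that remains after $s$ units of edge deletion. The term $U=\emptyset$ is always present, so $\psi_y(x)\ge w_\emptyset$.

**Lemma 4.** *For every $G$ and $s\ge0$:*

*(a) $\Gamma_G(0)\le f(G)+\rho\,(f(G)+S^*(G))$, and $\Gamma_G(s)\le2^kn^k$.*

*(b) $\Gamma_G(s)\ge f(G)-s\,DS(G)$.*

*(c) If $G'\sim G$, then $\Gamma_{G'}(s+2)\le e^\rho\,\Gamma_G(s)$.*

*Proof.* (a) At $y=0$, the set $U=[k]$ contributes $f(G)$. Let $U\ne[k]$ and $W=[k]\setminus U$. If $W$ spans no edge of $H$, then $U$ contributes at most $\lambda f(G)$.

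Otherwise, fix $x$ on $W$ in one of at most $n^{|W|}$ ways, and let $S$ be the image of the edges inside $W$. Every extension with $x(E_U)\subseteq E(G)$ is counted by $f(G,S)$, which is at most $e^\ell S^*(G)$ by Lemma 1. So $U$ contributes at most $\lambda e^\ell S^*(G)$. Summing over $U$ proves the first bound. The second holds because there are at most $2^kn^k$ terms, each at most 1.

(b) Keep only the terms with $U=[k]$, and use $q(u)\ge1-u$. This gives $\Psi_G(y)\ge f(G)-\sum_{z\in E(G)}y_zf(G,\{z\})$.

(c) If $G'\subset G$, then $\Psi_{G'}\le\Psi_G$, and the claim follows. Suppose $G'=G\cup\{z\}$. Take $y$ attaining $\Gamma_G(s)$, and increase $y_z$ by 2. The terms of $\Psi_{G'}$ that do not use $z$ are exactly the terms of $\Psi_G(y)$. For each $x$, the terms that use $z$ sum to at most $2^kq(2)\le\rho w_\emptyset\le\rho\,\psi_y(x)$. The new value is therefore at most $(1+\rho)\Gamma_G(s)$. ∎

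The next three lemmas are proved in Appendix B. The first rests on a closure property: waiving further constraints of a term of $\Psi_G$ only produces tuples that $\Psi_G$ already counts, with comparable weight. Thus both sides of Lemma 3 can be compared with the same quantity. Write $\psi_y(B)=\sum_{x\in B}\psi_y(x)$.

**Lemma 5.** *There is a number $L=\tilde O(\mathrm{poly}(1/\rho))$ with the following property. Given $y$ and a nonempty box $B$, one can estimate $\psi_y(B)$ within a factor $L$, with probability at least $1-\delta$, in time $\tilde O(T)\,\mathrm{poly}(1/\rho,\log(1/\delta))$.*

**Lemma 6.** *Given $y$ and $\eta\in(0,1)$, one can estimate $\Psi_G(y)$ within $\pm\eta\Psi_G(y)$, and all its partial derivatives within $\pm\eta\theta\Psi_G(y)$. The success probability is at least $1-\delta$, and the time is $\tilde O(T)\,\mathrm{poly}(1/\rho,1/\eta,\log(1/\delta))$.*

**Lemma 7.** *Given an integer $s\ge0$, one can estimate $\Gamma_G(s)$ within a factor $e^\rho$, with probability at least $1-\delta$, in time $\tilde O(T)\,\mathrm{poly}(s+1,1/\rho,\log(1/\delta))$.*

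## 5 Private counting for all patterns

By Lemma 4(c), changing one edge shifts the profile $\Gamma_G$ by at most two units, up to a small multiplicative error. Algorithm 2 multiplies the profile by a slowly decaying exponential, which absorbs both this error and the error of estimation.

**Algorithm 2** Private subgraph count
**Input:** $G$, $H$, $\epsilon,\alpha\in(0,1]$, $\zeta\in(0,1/2]$
**Output:** an $\epsilon$-DP estimate of $f(G)$

1. Set $\mathcal T=\{2^i:0\le i\le\lceil\log_2(4n^k)\rceil\}$, $t=(4/\epsilon)\ln(4|\mathcal T|/\zeta)$ and $\rho=\alpha/(54t)$.
2. Set $J=\lceil\ln(2^{k+1}n^k)/(3\rho)\rceil$ and $\delta=\epsilon\zeta/(16(n^k+1))$.
3. For $j=0,\dots,J$, compute an estimate $\hat\Gamma_j$ of $\Gamma_G(2j)$ by Lemma 7, with failure probability $\delta/(J+1)$. Set $a_j=e^{-3\rho j}\hat\Gamma_j$.
4. For $\tau\in\mathcal T$, set $F_\tau=\min_{0\le j\le J}(a_j+\tau j)$, and then set
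$$\mathrm{score}(\tau)=\max_{\tau'\in\mathcal T}\frac{(F_{\tau'}-2t\tau')-(F_\tau-2t\tau)}{\tau+\tau'}.$$
5. Draw $\tau\in\mathcal T$ with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}(\tau)/4)$.
6. Let $Z=F_\tau+\mathrm{Lap}(2\tau/\epsilon)$, and round $Z$ to the nearest element of $\{0,\dots,n^k\}$.
7. With probability $\zeta/4$, return a uniform element of $\{0,\dots,n^k\}$. Otherwise return the rounded value.

**Theorem 1.** *Algorithm 2 is $\epsilon$-DP. On every graph $G$, with probability at least $1-\zeta$, its error is at most*
$$\alpha\,(f(G)+S^*(G))+O\Big(\frac{DS(G)+1}{\epsilon}\log\frac{k\log n}{\zeta}\Big).$$
*Its running time is*
$$\tilde O\big(\min\{n^{\kappa(k)},\ n^2+D_H(n)\}\big)\cdot\mathrm{poly}\big(1/\alpha,\,1/\epsilon,\,\log(1/\zeta)\big).$$

*Proof.* The time bound follows from Lemma 7. Call the sequence $(a_j)$ *valid* for $G$ if every $\hat\Gamma_j$ is within a factor $e^\rho$ of $\Gamma_G(2j)$. This happens with probability at least $1-\delta$.

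**Privacy.** Let $G\sim G'$, and fix any valid sequences $a$ for $G$ and $a'$ for $G'$. For $j<J$, Lemma 4(c) gives
$$a'_{j+1}\le e^{-3\rho(j+1)+\rho}\,\Gamma_{G'}(2j+2)\le e^{-3\rho j-\rho}\,\Gamma_G(2j)\le a_j.$$
Lemma 4(a) and the choice of $J$ give $a'_J\le1$.

If $F_\tau$ is attained at an index $j<J$, use index $j+1$ to bound $F'_\tau$. If it is attained at $J$, use index $J$ together with $a'_J\le\tau$ and $a_J\ge0$. In both cases $F'_\tau\le F_\tau+\tau$. By symmetry, $|F_\tau-F'_\tau|\le\tau$, so each score changes by at most 1. Steps 5 and 6 therefore each change probabilities by a factor of at most $e^{\epsilon/2}$.

Let $A_G$ be the distribution of the rounded value, conditioned on validity. The bound above holds for every pair of valid sequences, so averaging gives $A_G(o)\le e^\epsilon A_{G'}(o)$ for every output $o$.

Put $u=\zeta/4$ and $N=n^k+1$, so that $\delta=\epsilon u/(4N)$. Removing the conditioning changes each probability by at most $\delta$. The output $M(G)$ of the algorithm therefore satisfies
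$$\Pr[M(G)=o]\le(1-u)A_G(o)+(1+\epsilon/4)u/N,$$
$$\Pr[M(G')=o]\ge(1-u)A_{G'}(o)+(1-\epsilon/4)u/N.$$
Since $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$, the algorithm is $\epsilon$-DP.

**Accuracy.** We omit the argument $G$ and put $Y=f+S^*$. Some element of $\mathcal T$ has score zero, so the sampled score exceeds $t$ with probability at most $|\mathcal T|e^{-\epsilon t/4}=\zeta/4$. The Laplace noise exceeds $t\tau$ in magnitude with probability $e^{-\epsilon t/2}\le\zeta/4$. Thus, with probability at least $1-\zeta$, neither event occurs, the sequence is valid, and step 7 returns the rounded value. Assume all of this holds.

Let $\tau^*$ be the least element of $\mathcal T$ that is at least $2DS+3\rho f$. Then $\tau^*\le1+4DS+6\rho f$. By Lemma 4(b),
$$a_j\ge e^{-(3j+1)\rho}(f-2jDS)\ge f-\rho f-j(2DS+3\rho f),$$
so $F_{\tau^*}\ge f-\rho Y$. By Lemma 4(a), $F_\tau\le a_0\le e^\rho(f+\rho Y)\le f+4\rho Y$.

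The inequality $\mathrm{score}(\tau)\le t$, applied with $\tau'=\tau^*$, gives
$$F_\tau-t\tau\ge F_{\tau^*}-3t\tau^*\ge f-\rho Y-3t\tau^*.$$
This bounds $Z$ from below. It also gives $t\tau\le5\rho Y+3t\tau^*$, which bounds $Z$ from above. Together,
$$|Z-f|\le9\rho Y+3t\tau^*\le27t\rho Y+12t(DS+1).$$
Since $f\in\{0,\dots,n^k\}$, rounding at most doubles the error. The final error is at most $\alpha Y+24t(DS+1)$. ∎

**Corollary 1.** *For every pattern $H$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-DP algorithm with running time $h(k)\,n^{\min(k/e,\ \mathrm{tw}(H))+O(1)}$ whose error, with probability at least $0.99$, is at most*
$$O\Big(\frac{(DS(G)+1)\log(k\log n)}{\epsilon}\Big)+\frac{S^*(G)}{n^2}\ =\ O_k\Big(\frac{S^*(G)\log\log n}{\epsilon}\Big).$$

*Proof.* If $\epsilon\le n^{-2}$, output 0. By Lemma 1, the error is $f(G)\le DS(G)/\epsilon$.

Otherwise, apply Theorem 1 with $\alpha=n^{-2}$ and $\zeta=0.01$. Then $\alpha f(G)\le DS(G)$, and the polynomial factor in the running time is $n^{O(1)}$. Dynamic programming over a tree decomposition gives $D_H(n)=O_k(n^{\mathrm{tw}(H)+1})$ [1]. Finally, $(\log n)^{O(k^2)}\le h(k)\,n$, and $DS+1\le(1+e^\ell)S^*$ by Lemma 1. ∎

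The term involving $S^*$ cannot be dropped without solving the detection problem. Suppose an algorithm had error at most $f/2+(DS+1)\,\mathrm{polylog}\,n$. Taking disjoint copies of $G$ multiplies its clique count and leaves $DS\le f(G)$ unchanged. Running the algorithm on polylogarithmically many copies would then decide whether $G$ contains a $k$-clique.

## 6 Lower bounds for clique counting

Let $H$ be the $k$-clique. Call an algorithm, private or not, *accurate* if on every $N$-node graph its error is $O_k(S^*(G)\log N)$ with probability at least $2/3$. Corollary 1 gives an accurate algorithm for any constant $\epsilon$.

**Theorem 2.** *Suppose an accurate algorithm runs in time $T_k(N)$, where $T_k$ is nondecreasing.*

*(a) For fixed $k$, the number of $k$-cliques in the random graph $G(n,n^{-2/(k-1)})$ can be computed exactly, with probability at least $2/3-o(1)$, in time $T_k(\tilde O(n))+\tilde O(n^2)$.*

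*(b) Given an $n$-node graph and $K\ge6$, one can distinguish with bounded error between the existence of a $K$-clique and the absence of any clique of size at least $K/4$. The time is $h(K)\big(n^8+\max_{3\le k\le K}T_k(n^4)\big)$.*

The proof is in Appendix C. Lin [18] proved that the gap problem in (b) is W[1]-hard, for every constant gap. Hence accurate clique counting is W[1]-hard under randomized Turing reductions. The problem in (a) has algorithms running in time $n^{k/4+O(1)}$ [4], and its decision version requires bounded-depth circuits of size $\Omega(n^{k/4})$ [25]. Replacing $1/e$ in Corollary 1 by a constant below $1/4$ would beat those algorithms for large $k$.

## 7 Conclusions and future work

Subgraph counts can be released with nearly the accuracy of smooth sensitivity in time $n^{k/e+O(1)}$, on all graphs and with pure differential privacy. The near-copies that force a mechanism to add noise also account for the cost of searching the graph.

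We have not determined the optimal coefficient of $k$, and the evidence in Section 6 leaves a gap between $1/4$ and $1/e$. We also do not know whether the factor $\log\log n$ can be removed at this running time. The factors hidden in $\tilde O$ and the polynomial overheads are large, so the algorithm is not practical as stated. Bounds in terms of the number of edges or the degeneracy would be a useful next step.

## A Missing proofs of Section 4

**Proof of Lemma 3.** For $a\in\{0,\dots,\lfloor\log_2n\rfloor\}^k$, write $|a|=\sum_i a_i$. Let $B^a$ be the random box that keeps each element of $B_i$ independently with probability $2^{-a_i}$.

For every $a$, run the test on $O_k(\log(n/\delta))$ independent samples of $B^a$. By Hoeffding's inequality, with probability at least $1-\delta$, every acceptance frequency differs from its expectation by less than $2^{-k-2}$. Assume this holds. Return the largest $2^{|a|}$ whose frequency is at least $2^{-k-1}$, or 0 if there is none.

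*Upper bound.* Each tuple survives with probability $2^{-|a|}$, so $\mathbb E\,\Phi(I,B^a)=2^{-|a|}\Phi(I,B)$. Suppose $2^{|a|}>2^{k+3}\Phi(I,B)$. Markov's inequality gives $\Pr[\Phi(I,B^a)\ge1]\le2^{-k-3}$. The acceptance probability is then at most $2^{-k-2}$, so this $a$ is not selected.

*Lower bound.* We claim that for every nonempty $F\subseteq B$, some $a$ satisfies
$$2^{|a|}\ge\frac{|F|}{(2+2\log_2n)^k}\qquad\text{and}\qquad\Pr[F\cap B^a\ne\emptyset]\ge2^{-k}.$$
We use induction on the number $k$ of coordinates. The case of no coordinates is trivial. Group the prefixes of length $k-1$ by the dyadic range of their number of completions in $F$. Some range $[2^{a_k},2^{a_k+1})$ accounts for at least $|F|/(1+\log_2n)$ tuples. Its set $F'$ of prefixes has size at least $|F|/(2^{a_k}(2+2\log_2n))$. Choose $a_1,\dots,a_{k-1}$ for $F'$ by induction. Given that a prefix in $F'$ survives, one of its completions survives with probability at least $1-(1-2^{-a_k})^{2^{a_k}}\ge1/2$. This proves the claim.

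If there are solutions, apply the claim to the set of solutions. For the resulting $a$, the acceptance probability is at least $\frac34\,2^{-k}$. Its frequency therefore exceeds $2^{-k-1}$, and $c\ge\mathrm{sol}(I,B)/L_0$. ∎

## B Missing proofs of Section 4.1

**Proof of Lemma 5.** For $U\subseteq[k]$ and $b\in\{0,\dots,2\theta-1\}^{E_U}$, define a constraint system $I_{U,b}$ as follows. An edge $ij\in E_U$ allows $(u,v)$ if $uv\in E(G)$ and $\lfloor\theta y_{uv}\rfloor=b_{ij}$. The other edges of $H$ allow all values.

Let $|b|$ be the sum of the entries of $b$, and put $\sigma_{U,b}=w_U\,q(|b|/\theta)$. Compute $c_{U,b}$ for $(I_{U,b},B)$ by Lemma 3, and return
$$\hat\psi(B)=\sum_{U,b}\sigma_{U,b}\,c_{U,b}.$$
There are at most $2^k(2\theta)^\ell$ systems. This number is $\tilde O(1/\rho)$, because $\theta=O(k^2+k\log n+\log(1/\rho))$. Divide the failure probability equally among the calls, and assume that all of them succeed.

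*Lower bound.* By (2), the terms of $\psi_y(x)$ that use a pair $z$ with $y_z\ge2$ sum to at most $\rho w_\emptyset\le\psi_y(x)/2$. For every other term $(U,x)$, the tuple $x$ solves $I_{U,b}$ for exactly one $b$, and the term is at most $\sigma_{U,b}$. Hence
$$\psi_y(B)\le2\sum_{U,b}\sigma_{U,b}\,\mathrm{sol}(I_{U,b},B)\le2L_0\,\hat\psi(B).$$

*Upper bound.* Let $x$ be counted by $R_{U'}(I_{U,b},B)$, and put $U''=U\cap U'$. Since $E_{U''}\subseteq E_U\cap E_{U'}$, we have $x(E_{U''})\subseteq E(G)$ and $y(x(E_{U''}))\le(|b|+\ell)/\theta$. Since $|U''|\ge|U|+|U'|-k$, we also have
$$w_{U''}\ge\lambda n^{|U''|-k}\ge\lambda\,w_U\,n^{|U'|-k}.$$
The term $U''$ of $\psi_y(x)$ therefore gives
$$\psi_y(x)\ge w_{U''}\,e^{-\ell}q(|b|/\theta)\ge\lambda e^{-\ell}\,\sigma_{U,b}\,n^{|U'|-k}.$$
Summing over $x$ and $U'$ yields $\sigma_{U,b}\,\Phi(I_{U,b},B)\le2^ke^\ell\lambda^{-1}\psi_y(B)$. By Lemma 3,
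$$\hat\psi(B)\le2^{3k+3}(2\theta)^\ell e^\ell\lambda^{-1}\,\psi_y(B).$$
Take $L$ to be the largest of this coefficient, $2L_0$, and $k^k$. ∎

**Proof of Lemma 6.** Write $\psi=\psi_y$ and $\Psi=\Psi_G(y)$. Set $Q=k\lceil\log_2n\rceil$ and $M=\lceil12(Q+1)L^4/\eta^2\rceil$. We maintain a list of weighted boxes, and always discard empty boxes.

To form the list $\mathcal L_0$, draw $M$ independent uniform colorings $\chi:V\to[k]$. Each contributes the box $\prod_i\chi^{-1}(i)$, with weight $k^k/M$. To obtain $\mathcal L_{j+1}$ from a nonempty $\mathcal L_j$, do the following. An empty list stays empty.

1. Split every box that has more than one tuple by halving a largest side as evenly as possible. Both parts keep the old weight. Call the resulting boxes $C_i$ and their weights $m_i$.
2. Estimate each $\psi(C_i)$ by Lemma 5, and put $Z=\sum_i m_i\hat\psi(C_i)$.
3. Draw $M$ boxes independently, choosing $C_i$ with probability $m_i\hat\psi(C_i)/Z$. Give each chosen box $C_i$ the weight $Z/(M\hat\psi(C_i))$.

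Every box in $\mathcal L_Q$ is a single tuple.

For the analysis, replace any estimate that is not within a factor $L$ by the true value. The actual procedure agrees with this modified one unless a call to Lemma 5 fails. If the actual procedure receives a zero estimate, it stops with an arbitrary answer.

Let $v:X\to\mathbb R$ satisfy $|v|\le\psi$. Write $v(C)=\sum_{x\in C}v(x)$, and let $v(\mathcal L)$ be the weighted sum of $v(C)$ over a list. Each $x\in X$ lies in a random initial box with probability $k^{-k}$. Hence $v(\mathcal L_0)$ has mean $v(X)$ and variance at most $k^{2k}\Psi^2/M\le L^4\Psi^2/M$.

Splitting preserves $v(\mathcal L_j)$, and resampling preserves its conditional mean. So the sequence $v(\mathcal L_j)$ is a martingale. Each resampled term has magnitude at most $ZL/M\le L^2\psi(\mathcal L_j)/M$. The conditional variance of the step is therefore at most $L^4\psi(\mathcal L_j)^2/M$.

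Taking $v=\psi$ shows, for $j\le Q$, that
$$\mathbb E\,\psi(\mathcal L_j)^2\le(1+L^4/M)^{j+1}\Psi^2\le e\,\Psi^2.$$
For a general $v$, it follows that
$$\mathrm{Var}\,v(\mathcal L_Q)\le e(Q+1)L^4\Psi^2/M\le\eta^2\Psi^2/4.$$
By Chebyshev's inequality, $|v(\mathcal L_Q)-v(X)|\le\eta\Psi$ with probability at least $3/4$.

We apply this to $v=\psi$, and to $v=\theta^{-1}\partial\psi_y/\partial y_z$ for each $z\in P$. These functions satisfy $|v|\le\psi$ by (2), and they can be evaluated directly on single tuples. Take medians over $O(\log(n/\delta))$ independent runs, so that all estimates are correct with probability at least $1-\delta/2$. Divide the remaining $\delta/2$ among the calls to Lemma 5. Each run makes at most $2MQ$ calls, which gives the stated time. ∎

**Proof of Lemma 7.** For $s=0$, apply Lemma 6 at $y=0$ with $\eta=\rho/16$. For $s\ge1$ we use the Frank–Wolfe method [14]. Write $\Psi=\Psi_G$ and $\Gamma=\Gamma_G(s)$, and let $y^*$ be a minimizer. Set
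$$\eta=\frac{\rho}{16s\theta},\qquad\gamma=\frac{\rho}{8s^2\theta^2}.$$

Start from $y=0$. In each step, estimate the gradient by Lemma 6, and let $z$ be a coordinate with the smallest estimate. Let $v$ be the vector with entry $s$ at $z$ and zeros elsewhere, and replace $y$ by $y^+=y+\gamma(v-y)$. All iterates are feasible. Divide the failure probability equally among the calls to Lemma 6, and assume that all of them succeed.

All partial derivatives are nonpositive, so $s\min_{z'}\partial_{z'}\Psi(y)\le\langle\nabla\Psi(y),y^*\rangle$. By convexity of $\Psi$ and the accuracy of the estimates,
$$\langle\nabla\Psi(y),v-y\rangle\le\Gamma-\Psi(y)+2s\eta\theta\,\Psi(y).$$

In one step, the argument of $q$ in each term changes by at most $\gamma s$. By (2), the second-order remainder of the term is at most $\frac12\gamma^2s^2\theta^2e^{\gamma s\theta}\le\gamma^2s^2\theta^2$ times its value. Summing over the terms gives
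$$\Psi(y^+)\le(1-\gamma)\Psi(y)+\gamma\Gamma+\gamma\,\frac\rho4\,\Psi(y).$$
With $\Gamma'=\Gamma/(1-\rho/4)$, this reads
$$\Psi(y^+)-\Gamma'\le\big(1-\gamma(1-\rho/4)\big)\big(\Psi(y)-\Gamma'\big).$$

Initially $\Psi(0)\le e^{\theta s}\Gamma$, by (2). After $\lceil(2/\gamma)(\theta s+\ln(8/\rho))\rceil$ steps, we therefore have
$$\Gamma\le\Psi(y)\le\Gamma'+\rho\Gamma/8\le(1+\rho/2)\Gamma.$$
A final estimate of $\Psi(y)$ with relative error $\rho/16$ lies within a factor $e^\rho$ of $\Gamma$. ∎

## C Details from Section 6

Throughout this appendix, $H$ is the $k$-clique. For a set $W$ of nodes with $2\le|W|\le k$, let $\xi_W(G)$ be the number of cliques of size $k-|W|$ in the common neighborhood of $W$. The empty clique counts once. Put $\xi(G)=\max_W\xi_W(G)$. Replacing $G$ by several disjoint copies of itself does not change $\xi$.

**Lemma 8.** *(a) $S^*(G)=O_k(\xi(G))$.*

*(b) Let $G$ be a random $N$-node graph with independent edges, and suppose $\mathbb E\,\xi_W(G)\le\mu$ for every $W$. Then $\xi(G)=O_k(\mu\log^kN)$ with probability at least $1-1/N$.*

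*Proof.* (a) Let $d(G,G')=d$, and let $z$ be a pair. Let $A$ consist of the endpoints of $z$ and of the $d$ changed pairs. A $k$-clique of $G'\cup\{z\}$ that contains $z$ meets $A$ in a set $W$ with $|W|\ge2$. Its other nodes form a clique of $G$ in the common neighborhood of $W$. There are at most $(2d+3)^k$ choices of $W$, so $LS(G')\le k!\,(2d+3)^k\xi(G)$. Multiplying by $e^{-d}$ and maximizing over $d$ proves (a).

(b) Fix $W$ and an integer $r\ge1$. Expand $\mathbb E\,\xi_W^r$ as a sum over sequences of $r$ candidate cliques. Condition on the presence of the earlier candidates in a sequence, whose union $A$ has at most $rk$ nodes. The next candidate meets $A$ in one of at most $(rk+1)^k$ sets $A'$. Its other nodes must form a clique in the common neighborhood of $W\cup A'$, and the edges incident to those nodes are independent of the conditioning. So the conditional probabilities of the next candidates sum to at most $(rk+1)^k\mu$.

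It follows that $\mathbb E\,\xi_W^r\le((rk+1)^k\mu)^r$. Take $r=\lceil(k+1)\ln(N+1)\rceil$. By Markov's inequality, $\xi_W$ exceeds $e(rk+1)^k\mu$ with probability at most $(N+1)^{-k-1}$. A union bound over at most $(N+1)^k$ sets $W$ finishes the proof. ∎

**Proof of Theorem 2.** A candidate clique of size $j=k-|W|$ needs $j(2k-j-1)/2$ edges in order to be counted by $\xi_W$. For $p=M^{-2/(k-1)}$, we have
$$M^j\,p^{\,j(2k-j-1)/2}=M^{-j(k-j)/(k-1)}.\tag{3}$$

(a) By (3) with $M=n$, Lemma 8(b) applies with $\mu=1$. Run the accurate algorithm on $m=\lceil\log^{k+2}n\rceil$ disjoint copies of the random graph. With probability at least $2/3-o(1)$, its error is $O_k(\log^{k+1}n)$, which is less than $m/2$ for large $n$. Dividing by $m\,k!$ and rounding gives the number of cliques.

(b) We may assume that $n$ exceeds a suitable computable function of $K$, since otherwise exhaustive search suffices. Let $G_0$ be the input, and let $C_j$ be its number of $j$-cliques, with $C_0=1$.

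For each integer $k\in[K/2,K]$, perform the following trial $2^{K+3}$ times.

1. Replace each node of $G_0$ by an independent set of $M=n^2$ nodes, and each edge by a complete bipartite graph.
2. Keep each edge independently with probability $p=M^{-2/(k-1)}$. Call the resulting graph $G$.
3. Run the accurate algorithm on $n$ disjoint copies of $G$, and accept if the estimate exceeds $\sqrt n$.

We report a $K$-clique if any trial accepts. By taking medians of repeated runs, we may assume that all estimates meet the accuracy bound with probability at least $0.99$. For large $n$, the conclusion of Lemma 8(b) also holds in all trials with probability at least $0.99$. By (3), for $|W|=k-j$,
$$\mathbb E\,\xi_W(G)\le C_j\,n^{-2j(k-j)/(k-1)}\le C_j\,n^{-\min(j,\,k-j)}.\tag{4}$$

*No clique of size at least $K/4$.* Here $f(G)=0$. Only indices $j<K/4\le k/2$ contribute in (4), and $C_j\le n^j$. So we may take $\mu=1$. Every estimate is then $O_K(\log^{K+1}n)<\sqrt n$, and no trial accepts.

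*A $K$-clique exists.* Choose $k\in\{0,\dots,K\}$ to maximize $C_kn^k$. Then $n^{2k}\ge C_kn^k\ge n^K$, so $k\ge K/2$ and $C_k\ge1$. For $j\le k$, we have both $C_j\le C_kn^{k-j}$ and $C_j\le n^j$. By (4), we may take $\mu=C_k$.

Fix a $k$-clique of $G_0$, and let $Y$ count the $k$-cliques of $G$ that project onto it. Then $\mathbb EY=1$. Grouping pairs of candidates by their intersection gives
$$\mathbb EY^2\le\sum_{i=0}^k\binom ki M^{-i+i(i-1)/(k-1)}\le2^k.$$
Hence $\Pr[Y\ge1]\ge2^{-k}$. The fraction of $k$-cliques of $G_0$ with $Y\ge1$ lies in $[0,1]$ and has mean at least $2^{-k}$. It is therefore at least $2^{-k-1}$ with probability at least $2^{-k-1}$.

This happens in some trial with probability at least $1-e^{-4}$. In that trial the estimate is at least
$$C_k\big(2^{-k-1}n-O_K(\log^{K+1}n)\big)>\sqrt n,$$
so the trial accepts. Every graph given to the accurate algorithm has $n^4$ nodes, which gives the stated running time. ∎
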